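\documentclass[letterpaper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\OO}{\mathcal{O}}

\title{A Short Proof for Optimal Fast Johnson-Lindenstrauss Embeddings of Large Data Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bamberger and Krahmer showed that a subsampled randomized Hadamard transform, followed by a dense sign matrix, is a Johnson-Lindenstrauss embedding of optimal dimension that can be applied to polynomially many points at almost the cost of reading them. Their proof rests on three substantial results: the restricted isometry property of subsampled Hadamard matrices, the Krahmer-Ward theorem, and the Lotti-Romani bound for rectangular matrix multiplication.

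We give a short proof that needs none of the three. Its only outside ingredient is the bounded differences inequality. Norm preservation comes from one telescoping sum, and the fast multiplication is one convolution.

We also show that the original statement is false for extremely small failure probabilities. Our proof covers the whole range in which it is true, up to a constant in the exponent. It covers every failure probability after conditioning on a very likely event.
\end{abstract}

\section{Introduction}

\subsection{Johnson-Lindenstrauss Embeddings of Many Points}

Many algorithms for high-dimensional data begin by mapping the data into a smaller space with a random matrix. The guarantee they rely on goes back to Johnson and Lindenstrauss \cite{jl}.

\begin{definition}[Johnson-Lindenstrauss Embedding]
A random matrix $A\in\R^{m\times N}$ is a $(p,\epsilon,\eta)$-JLE if, for each set $E\subseteq\R^N$ of $p$ points,
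\[
\PP\Big(\big|\|Ax\|_2^2-\|x\|_2^2\big|\le\epsilon\|x\|_2^2\ \text{ for all }x\in E\Big)\ge1-\eta .
\]
\end{definition}

Dense random matrices achieve this with $m=\OO(\epsilon^{-2}\log(p/\eta))$ rows \cite{achlioptas}, and this order is optimal in almost all parameter ranges \cite{ln}. Applying such a matrix in the obvious way costs about $mN$ operations per point. Structured matrices are faster, but the classical constructions combine optimal dimension with near-linear time only while $\log p$ stays below about $\sqrt N$.

In nearest neighbor preprocessing or in approximate matrix multiplication, many points are available at once, and the cost may be shared among them. Bamberger and Krahmer \cite{bk} proved that this removes the square-root restriction. For $p=\exp(\OO_\epsilon(N^{1-\delta}))$, their embedding has optimal dimension and costs $\OO_\delta(N\log m)$ operations per point when it is applied to the whole data set or to any $N^{d(\delta)}$ or more points.

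\subsection{Contributions of this Work}

The argument in \cite{bk} is brief because its difficult steps are quoted from the literature. We prove the theorem from scratch, for the same matrix and with the same dimensions and running time. Three short arguments take the place of the quoted results.
\begin{itemize}
\item The Krahmer-Ward theorem is replaced by the observation that the $\ell_1$ distance to the set of vectors with flat Hadamard transform is concentrated (Lemma~\ref{lem:split}). We do not sort coordinates into blocks or estimate a Rademacher chaos.

\item The restricted isometry property is replaced by a telescoping sum of soft thresholds (Proposition~\ref{prop:hadamard}). A self-normalized inequality controls each term, so symmetrization, Gaussian processes and the partition of coordinates into level sets are all unnecessary.

\item The Lotti-Romani theorem is replaced by an explicit convolution, computed with three Hadamard transforms (Proposition~\ref{prop:mult}). It involves no border rank or recursion on bilinear algorithms, and it gives the explicit exponent $d(\delta)=5e^{3/\delta}$.
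\end{itemize}

The statement itself needs one correction. Theorem~3.3 of \cite{bk} allows every failure probability $\eta>p^{-c}$. However, its matrix can fail with probability $\exp(-\OO((\log N)^4))$, which is much larger than $p^{-c}$ for large $p$. We prove the statement as printed for $\eta\ge\exp(-(\log N)^4)$. We prove it for all $\eta$ once the sampled rows are conditioned on an event that does not depend on the data.

\subsection{Outline}

Section~\ref{sec:background} fixes notation and describes the earlier work on which we draw. The theorem is stated in Section~\ref{sec:main}. Its two parts are proved in Sections~\ref{sec:norms} and~\ref{sec:complexity}. Section~\ref{sec:lower} shows that the correction is necessary, and Section~\ref{sec:discussion} contains closing remarks.

\section{Background and Previous Work}\label{sec:background}

\subsection{Notation and Basic Terms}

Logarithms are natural. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and subscripts on $\OO$ indicate dependence on parameters. Absolute values, squares, positive parts and inequalities of vectors are taken entrywise. Time is the number of arithmetic operations needed to apply a matrix that has been drawn and stored beforehand.

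Throughout, $N\ge2$ is a power of two and $L:=\log(4N)>2$. We identify $[N]$ with $\F_2^{\log_2N}$ and set $W_{ij}=(-1)^{\langle i,j\rangle}$. The Hadamard matrix $H=W/\sqrt N$ is orthogonal. The recursion
\begin{equation}\label{eq:fwt}
W_N\begin{pmatrix}x'\\x''\end{pmatrix}=\begin{pmatrix}W_{N/2}(x'+x'')\\W_{N/2}(x'-x'')\end{pmatrix}
\end{equation}
applies $W=W_N$ in time $\OO(N\log N)$. Since $W(g*h)$ is the entrywise product of $Wg$ and $Wh$, three such transforms compute a convolution on $\F_2^{\log_2N}$.

We use the bounded differences inequality \cite{mcdiarmid} in the following form. If $F$ is a function of independent random variables, and changing the $i$-th variable changes $F$ by at most $b_i$, then for $t\ge0$ and either choice of sign
\begin{equation}\label{eq:bd}
\PP\big(\pm(F-\EE F)\ge t\big)\le\exp\Big(-2t^2\Big/\sum_i b_i^2\Big).
\end{equation}
For sums, this is Hoeffding's inequality.

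\subsection{Fast Johnson-Lindenstrauss Embeddings}

Ailon and Chazelle \cite{ac} introduced the use of random signs and $H$ to flatten a vector. Ailon and Liberty \cite{al1} obtained optimal dimension and time $\OO(N\log m)$ for $\log p=\OO_\epsilon(N^{1/2-\delta})$. Larger sets were reached, at the price of logarithmic factors in the dimension, in \cite{al2} and by Krahmer and Ward \cite{kw}. Both papers split a vector into large and small entries and rely on the restricted isometry estimates of Rudelson and Vershynin \cite{rv}. Lemma~\ref{lem:split} uses a different splitting, which depends on the signs. Bamberger and Krahmer, following a suggestion of Nelson, remove the logarithmic factors with a second, dense matrix. The later embeddings based on Kac's walk \cite{kac} also pass through the restricted isometry property and the Krahmer-Ward theorem.

Chaining along nets built by Maurey's method \cite{pisier} comes from the work on restricted isometries \cite{rv,bourgain,hr}. The closest predecessor of Proposition~\ref{prop:hadamard} is the argument of Haviv and Regev \cite{hr}. It also telescopes squares of approximations and avoids symmetrization, but it divides the coordinates into level sets and truncates the increments. Burstein, Iosevich and Krause \cite{bik} recently found the sharp number of rows at fixed distortion, by a longer argument. Lemma~\ref{lem:sample} is a known type of inequality; see \cite{bt,delyon,catoni}.

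\subsection{Rectangular Matrix Multiplication}

Lotti and Romani \cite{lr} proved that a $\nu\times\nu$ matrix can be applied to $\nu^s$ vectors at a cost of $\nu^{1+\gamma(s)}$ per vector, where $\gamma(s)\to0$ as $s\to\infty$. Uzna\'nski \cite{uznanski} recently obtained $\gamma(s)=1/(4s)+o(1)$ using Strassen's spectral theorem. We need only the qualitative statement. Our proof of it follows the group-theoretic method of Cohn and Umans \cite{cu}. The sets with complementary supports are adapted from Cohn, Kleinberg, Szegedy and Umans \cite[Proposition~4.5]{cksu}, who use them for square matrices.

\section{Main Result}\label{sec:main}

Let $\epsilon\in(0,1)$, $\eta\in(0,\frac12)$ and $m<N$. The embedding of \cite{bk} is $A=GRHD_\xi$, where the following random factors are independent.
\begin{itemize}
\item $D_\xi\in\R^{N\times N}$ is diagonal, with independent uniform signs $\xi_i$ on the diagonal.
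\item $R\in\R^{n\times N}$ is given by $Rz=\sqrt{N/n}\,(z_{i_1},\dots,z_{i_n})$, where $i_1,\dots,i_n$ are independent and uniform in $[N]$.
\item $G\in\R^{m\times n}$ has independent entries, uniform in $\{\pm1/\sqrt m\}$.
\end{itemize}

\begin{thm}\label{thm:main}
For suitable absolute constants $c_1,c_2$, let
\[
m\ge c_1\epsilon^{-2}\log\frac p\eta,\qquad n\ge c_2\epsilon^{-2}\Big(\log\frac p\eta\Big)(\log N)^4 .
\]
\begin{enumerate}
\item[(a)] If $\eta\ge e^{-(\log N)^4}$, then $A$ is a $(p,\epsilon,\eta)$-JLE. For arbitrary $\eta$, it is a $(p,\epsilon,\eta)$-JLE conditionally on an event $\mathcal R$ that is determined by $R$ and has probability at least $1-\frac12e^{-(\log N)^4}$.

\item[(b)] Suppose that $m=\Theta(\epsilon^{-2}\log(p/\eta))$, $n=\Theta(m(\log N)^4)$ and $\eta>p^{-c}$ for a constant $c$. Let $\delta\in(0,1)$ and $d(\delta)=5e^{3/\delta}$. Every realization of $A$ can be applied to any $p'$ points in time $\OO_\delta(p'N\log m)$ in each of the following cases:
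\begin{enumerate}
\item[(i)] $\log p=\OO(\epsilon^2N^{1-\delta})$ and $p'\ge N^{d(\delta)}$;
\item[(ii)] $\log p=\OO(\epsilon^4N^{1-\delta})$ and $p'=p$.
\end{enumerate}
\end{enumerate}
\end{thm}

The conditions on $p$ in (i) and (ii) are the two forms in which the hypothesis $p=\exp(\OO_\epsilon(N^{1-\delta}))$ is used in \cite[Section~4.1]{bk}. The constant in the running time may depend on $c$ and on the constants implicit in the hypotheses. Taking $\delta<1$ loses nothing, because the hypotheses get stronger as $\delta$ grows.

\section{Norm Preservation -- Proof of Theorem \ref{thm:main}(a)}\label{sec:norms}

For $f\in\R^N$, denote the full average and the sample average by
\[
\mu(f)=\frac1N\sum_{i=1}^Nf_i,\qquad\hat\mu(f)=\frac1n\sum_{j=1}^nf_{i_j}.
\]
If $x$ is a unit vector and $y=WD_\xi x$, then $\mu(y^2)=1$ and $\hat\mu(y^2)=\|RHD_\xi x\|_2^2$. Our main task is to compare these two averages.

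\subsection{Three Lemmas}

The first lemma says that the signs flatten $x$, except for a part of small $\ell_1$ norm.

\begin{lem}\label{lem:split}
Let $\|x\|_2=1$ and $k\ge1$. With probability at least $1-e^{-k}$ there is a $w\in\R^N$ with
\[
\|w\|_1\le3\sqrt k\qquad\text{and}\qquad\|WD_\xi x-Ww\|_\infty\le\sqrt{2L}.
\]
\end{lem}

\begin{proof}
Let $F(\xi)$ be the $\ell_1$ distance from $D_\xi x$ to the compact set $\{z:\|Wz\|_\infty\le\sqrt{2L}\}$. By Hoeffding's inequality and a union bound, $\PP(F>0)\le2Ne^{-L}=\frac12$. Flipping $\xi_i$ changes $F$ by at most $2|x_i|$, so \eqref{eq:bd} holds with right-hand side $e^{-t^2/2}$. The lower tail at $t=\EE F$ gives $\EE F\le\sqrt{2\log2}$. The upper tail then gives $F\le\sqrt{2\log 2}+\sqrt{2k}\le3\sqrt k$ with probability at least $1-e^{-k}$.
\end{proof}

The second lemma is Maurey's approximation of that part.

\begin{lem}\label{lem:net}
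For $B,t>0$ there is a set $\mathcal N\subseteq\R^N$ with $\log|\mathcal N|\le10B^2L^2/t^2$ such that every $Ww$ with $\|w\|_1\le B$ is within $\ell_\infty$ distance $t/2$ of $\mathcal N$. If $t\ge2B$, one can take $\mathcal N=\{0\}$.
\end{lem}

\begin{proof}
The last claim holds because $\|Ww\|_\infty\le B$. For $t<2B$, put $s=\lceil8B^2L/t^2\rceil\le10B^2L/t^2$. Let $\mathcal N$ consist of all averages of $s$ columns of $\pm BW$, with repetitions allowed. Then $|\mathcal N|\le(2N)^s\le e^{sL}$. The vector $Ww$ is a convex combination of these columns. Draw $s$ of them independently, using its coefficients as probabilities. By Hoeffding's inequality, their average is farther than $t/2$ from $Ww$ with probability at most $2Ne^{-st^2/(8B^2)}\le\frac12$.
\end{proof}

The third lemma compares the two averages for one vector, without any bound on its entries.

\begin{lem}\label{lem:sample}
Let $f\in\R^N$ and $\lambda,u>0$. With probability at least $1-2e^{-u}$,
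\begin{equation}\label{eq:sample}
|\hat\mu(f)-\mu(f)|\le\frac\lambda2\big(\hat\mu(f^2)+\mu(f^2)\big)+\frac u{\lambda n}.
\end{equation}
\end{lem}

\begin{proof}
Every real $z$ satisfies $e^{z-z^2/2}\le1+z+z^2/2$. For $z\ge0$ this follows from $\log(1+z)\ge z-z^2/2$, and for $z\le0$ from $e^z\le1+z+z^2/2$. Hence, for uniform $i\in[N]$,
\[
\EE\exp\Big(\lambda f_i-\frac{\lambda^2}2f_i^2\Big)\le\exp\Big(\lambda\mu(f)+\frac{\lambda^2}2\mu(f^2)\Big).
\]
Multiply over the $n$ independent samples and apply Markov's inequality. Then do the same for $-f$.
\end{proof}

\subsection{The Subsampled Hadamard Transform}

\begin{prop}\label{prop:hadamard}
Let $1\le k\le N$, $u\ge0$ and $n\ge C\epsilon^{-2}k(L^4+u)$, where $C$ is a large absolute constant. There is an event $\mathcal R$, determined by $R$ and of probability at least $1-\frac12e^{-u}$, such that every unit vector $x$ satisfies
\[
\PP\Big(\mathcal R\text{ occurs and }\big|\|RHD_\xi x\|_2^2-1\big|>\frac\epsilon3\Big)\le3e^{-k}.
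\]
\end{prop}

\begin{proof}
Put $t_j=2^j\sqrt{8L}$, and let $J\ge0$ be the first index with $t_J\ge6\sqrt k$. Then $J\lesssim L$, and $t_j<12\sqrt k$ for $1\le j\le J$. Let $\mathcal N_j$ be the set from Lemma~\ref{lem:net} for $B=3\sqrt k$ and $t=t_j$, with $\mathcal N_J=\{0\}$. For $1\le j\le J$ define
\[
\mathcal F_j=\big\{(|v|-t_{j-1})_+^2-(|v'|-t_j)_+^2:\ v\in\mathcal N_{j-1},\ v'\in\mathcal N_j\big\},
\qquad
u_j=\frac{450kL^2}{t_j^2}+\log(4J)+u .
\]
Set also $u_0=k$, and $\lambda_j=t_j^{-1}\sqrt{u_j/n}$ for $0\le j\le J$. Let $\mathcal R$ be the event that \eqref{eq:sample} holds with parameters $(\lambda_j,u_j)$ for all $1\le j\le J$ and all $f\in\mathcal F_j$. Since $\log|\mathcal F_j|\le450kL^2/t_j^2$, a union bound gives $\PP(\mathcal R^c)\le\frac12e^{-u}$.

Now fix $x$, and fix signs $\xi$ for which the conclusion of Lemma~\ref{lem:split} holds. This excludes probability at most $e^{-k}$. Write $y=WD_\xi x$. As $\sqrt{2L}\le t_j/2$, there are $v_j\in\mathcal N_j$ with $\|y-v_j\|_\infty\le t_j$, chosen without reference to $R$. Put
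\[
a_{-1}=|y|,\qquad a_j=(|v_j|-t_j)_+,\qquad f_j=a_{j-1}^2-a_j^2\qquad(0\le j\le J).
\]
We have $a_J=0$, and both $a_{j-1}$ and $a_j$ lie between $(|y|-2t_j)_+$ and $|y|$. Therefore
\begin{equation}\label{eq:telescope}
y^2=\sum_{j=0}^Jf_j\qquad\text{and}\qquad|f_j|\le4t_j|y| .
\end{equation}
For $j\ge1$ we have $f_j\in\mathcal F_j$, so $f_j$ satisfies \eqref{eq:sample} on $\mathcal R$. The vector $f_0$ does not depend on $R$, so it satisfies \eqref{eq:sample} with parameters $(\lambda_0,u_0)$ except with probability $2e^{-k}$.

Suppose that all these inequalities hold, and let $\sigma=\hat\mu(y^2)$. By \eqref{eq:telescope} and $\mu(y^2)=1$,
\[
|\sigma-1|\le\sum_{j=0}^J\Big(8\lambda_jt_j^2(\sigma+1)+\frac{u_j}{\lambda_jn}\Big)\le\frac{9(\sigma+1)}{\sqrt n}\sum_{j=0}^Jt_j\sqrt{u_j}.
\]
The $t_j$ grow geometrically, so
\[
\sum_{j=0}^Jt_j\sqrt{u_j}\lesssim\sqrt{kL}+JL\sqrt k+\sqrt{k(L+u)}\lesssim\sqrt{k(L^4+u)} .
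\]
For large $C$ we obtain $|\sigma-1|\le\frac\epsilon7(\sigma+1)\le\frac\epsilon7(|\sigma-1|+2)$. This implies $|\sigma-1|\le\epsilon/3$.
\end{proof}

\subsection{The Dense Matrix}

For $G$ we use the standard estimate \cite{achlioptas}, whose proof takes only a few lines. Let $z\in\R^n$ be a unit vector and $Z=\sqrt m\,(Gz)_1$. Then $\EE Z^2=1$. Expanding the power and comparing term by term with a standard Gaussian gives $\EE Z^{2r}\le(2r-1)!!\le2^rr!$. Thus, for $|\lambda|\le\frac14$,
\[
\EE e^{\lambda Z^2}\le1+\lambda+\sum_{r\ge2}(2|\lambda|)^r\le e^{\lambda+8\lambda^2}.
\]
The rows of $G$ are independent, so Markov's inequality with $\lambda=\pm\theta/16$ yields
\begin{equation}\label{eq:dense}
\PP\big(\big|\|Gz\|_2^2-1\big|>\theta\big)\le2e^{-m\theta^2/32}\qquad(0<\theta<1).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Take $k=\log(10p/\eta)\le5\log(p/\eta)$ and $u=(\log N)^4$. For large $c_1$ and $c_2$ we have $288\epsilon^{-2}k\le m<N$, and Proposition~\ref{prop:hadamard} applies. Given a unit vector $x$, condition on $R$ and $\xi$ and apply \eqref{eq:dense} with $\theta=\epsilon/3$ to the direction of $RHD_\xi x$. Since $(1\pm\epsilon/3)^2\in[1-\epsilon,1+\epsilon]$, we get
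\[
\PP\big(\mathcal R\text{ occurs and }\big|\|Ax\|_2^2-1\big|>\epsilon\big)\le3e^{-k}+2e^{-k}=\frac\eta{2p}.
\]
By homogeneity and a union bound, the probability that $\mathcal R$ occurs and $A$ fails on a given set of $p$ points is at most $\eta/2$. Adding $\PP(\mathcal R^c)\le\frac12e^{-u}$ proves the first claim. Dividing by $\PP(\mathcal R)\ge\frac12$ proves the second.
\end{proof}

\section{Complexity Analysis -- Proof of Theorem \ref{thm:main}(b)}\label{sec:complexity}

\subsection{Many Products from One Convolution}

\begin{prop}\label{prop:mult}
Let $q=2^\ell-1\ge3$. Any real $\nu\times\nu$ matrix can be applied to $p'$ vectors in time
\[
\OO_q\big((p'+\nu^{2q-1})\,\nu^{1+3/\log q}\big).
\]
\end{prop}

\begin{proof}
Pad the matrix with zeros to a matrix $Y$ of order $M=q^r$, where $r\ge1$ and $\nu\le M\le q\nu$. Put $P=M^{2q-1}$. We will compute $YX$, for any $X\in\R^{M\times P}$, in time $\OO_q(PM^{1+3/\log q})$. Processing the vectors in $\lceil p'/P\rceil$ batches then proves the claim.

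Consider $r\times q$ arrays with entries in $\F_2^\ell$. Call a set of cells a \emph{transversal} if it contains exactly one cell from each row. There are $M$ transversals. For a transversal $S$, let $u_S^1,\dots,u_S^M$ be the arrays whose set of nonzero cells is $S$. Let $V_S$ be the set of the $M^{q-1}$ arrays whose set of zero cells is $S$. No transversal properly contains another, so
\begin{equation}\label{eq:cover}
\text{for }v\in V_T,\text{ the array }u_S^a+v\text{ has no zero cell if and only if }S=T.
\end{equation}

Label the $P$ columns of $X$ by the triples $(S,v,v')$ with $v,v'\in V_S$. Let $\Gamma\cong\F_2^{2rq\ell}$ be the group of pairs of arrays. Define $g,h:\Gamma\to\R$ by
\[
g(u_S^a,\,u_S^b)=Y_{ab},\qquad h(v,\,u_S^b+v')=X_{b,(S,v,v')},
\]
for all $S$, all $a,b\in[M]$ and all $v,v'\in V_S$, and by zero elsewhere. In both cases the first array determines $S$, so no point receives two values. We claim that
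\begin{equation}\label{eq:conv}
(g*h)(u_S^a+v,\,v')=(YX)_{a,(S,v,v')}.
\end{equation}
Indeed, the group has characteristic two. So a product $g(u_T^{a'},u_T^{b'})\,h(w,u_{T'}^b+w')$ with $w,w'\in V_{T'}$ contributes to the left-hand side exactly when
\[
u_T^{a'}+w=u_S^a+v\qquad\text{and}\qquad u_T^{b'}+v'=u_{T'}^b+w'.
\]
Neither right-hand side has a zero cell. By \eqref{eq:cover}, the first equation forces $T=T'$ and the second forces $T=S$. Comparing the cells inside and outside $S$ now gives $a'=a$, $w=v$, $b'=b$ and $w'=v'$. The contributing products are therefore $Y_{ab}X_{b,(S,v,v')}$ for $b\in[M]$, which proves \eqref{eq:conv}.

Finally,
\[
|\Gamma|=(q+1)^{2rq}\le e^{2r}q^{2rq}=e^{2r}MP .
\]
The convolution takes time $\OO(|\Gamma|\log|\Gamma|)=\OO_q(re^{2r}MP)$, and $re^{2r}\le e^{3r}=M^{3/\log q}$.
\end{proof}

\subsection{Simultaneous Transformation of Data Points}

Since $\eta>p^{-c}$, we have $m=\OO(\epsilon^{-2}\log p)$. In both cases (i) and (ii), it follows that
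\[
\nu:=\max\{m,n\}=\OO\big(N^{1-\delta}(\log N)^4\big),\qquad\text{and hence}\qquad\nu^{1+\delta}=\OO_\delta(N).
\]
Assume for now that $m\ge\sqrt{\log N}$, so that $\log(2n)=\OO(\log m)$.

\emph{Applying $RHD_\xi$.} As in \cite{al1}, we prune the recursion \eqref{eq:fwt}. At depth $i$ it forms $2^i$ vectors of length $N/2^i$, and at most $n$ of them are needed for the sampled entries. The cost per point is
\[
\OO\Big(n+N+\sum_{i\ge1}\min\{2^i,n\}\,2^{-i}N\Big)=\OO\big(n+N\log(2n)\big)=\OO_\delta(N\log m).
\]

\emph{Applying $G$ when $p'\ge N^{d(\delta)}$.} Let $q$ be the least number of the form $2^\ell-1$ with $q\ge e^{3/\delta}$. Then $3/\log q\le\delta$ and $2q-1\le4e^{3/\delta}+1\le d(\delta)$, so $\nu^{2q-1}=\OO_\delta(p')$. Pad $G$ to a square matrix of order $\nu$. By Proposition~\ref{prop:mult}, the total cost is $\OO_\delta(p'\nu^{1+\delta})=\OO_\delta(p'N)$.

\emph{Applying $G$ when $p'=p<N^{d(\delta)}$.} We are in case (ii), so
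\[
m^2=\OO\big(\epsilon^{-4}(\log p)^2\big)=\OO(N^{1-\delta}\log p)=\OO_\delta(N^{1-\delta}\log N).
\]
Ordinary multiplication costs $\OO(mn)=\OO(m^2(\log N)^4)=\OO_\delta(N)$ per point.

\subsection{Very Small Embedding Dimensions}

If $m<\sqrt{\log N}$, then $\log n$ need not be $\OO(\log m)$. This case is not treated separately in \cite{bk}. We handle it by grouping equal columns, as in the mailman algorithm \cite{lz}.

The entries of $\sqrt{mn}\,A$ are integers in $[-n,n]$, and $n=\OO((\log N)^5)$. So $A$ has at most $(2n+1)^m=N^{o(1)}$ distinct columns. To compute $Ax$, add up the coordinates of $x$ that belong to equal columns, and multiply the sums by the distinct columns. This takes $N+\OO(m(2n+1)^m)=\OO(N)$ operations. The grouping is stored with $A$. It can be found once in time $\OO(mN\log N)$, and for $p'\ge N^{d(\delta)}$ even this one-time cost is within the claimed bound. The proof of Theorem~\ref{thm:main} is complete. \qed

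\section{A Lower Bound for the Failure Probability}\label{sec:lower}

We now show that the conditioning in Theorem~\ref{thm:main}(a) cannot be dropped for very small $\eta$. The example consists of signed indicator vectors of a subspace. Such vectors were used for other lower bounds in \cite[Section~6]{bk} and \cite{bkw}, following \cite{blasiok}.

\begin{prop}\label{prop:lower}
For $4\le p\le2^N$ there is a set $E$ of $p$ unit vectors such that, for all $m$ and $n$,
\[
\PP(Ax=0\text{ for some }x\in E)\ge\exp(-2n/\log p).
\]
\end{prop}

\begin{proof}
Let $s\ge2$ be the largest power of two with $s\le\log_2p$, and let $V\subseteq\F_2^{\log_2N}$ be a subspace with $s$ elements. Let $z$ be its indicator vector divided by $\sqrt s$. Choose $E$ to contain all $2^s\le p$ vectors that arise from $z$ by sign changes. For every $\xi$, the vector $x=D_\xi z$ lies in $E$ and satisfies $Ax=GRHz$. Now $Wz$ equals $\sqrt s$ on $V^\perp$ and vanishes elsewhere, and $|V^\perp|=N/s$. All $n$ samples miss $V^\perp$ with probability $(1-1/s)^n\ge4^{-n/s}\ge\exp(-2n/\log p)$.
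\end{proof}

For example, take $\epsilon=\frac12$, $p=\lceil e^{\sqrt N}\rceil$ and $\eta=1/p$. These values satisfy the hypotheses of \cite[Theorem~3.3]{bk} with $\delta=\frac12$ and $c=2$. Here $n=\OO((\log p)(\log N)^4)$, so $A$ fails with probability at least $\exp(-\OO((\log N)^4))$. For large $N$ this exceeds $\eta$. The gap in \cite{bk} is that the restricted isometry estimate used there holds with probability $1-e^{-(\log N)^4}$ (see \cite[Chapter~12]{fr}), which can be less than $1-\eta$.

\begin{rem}
In the setting of Theorem~\ref{thm:main}(b), the same lower bound holds uniformly in $\epsilon$. For $\epsilon>\frac14$ this follows from Proposition~\ref{prop:lower}. For $\epsilon\le\frac14$, write $\|RHz\|_2^2=sZ/n$, where $Z$ is binomial with parameters $n$ and $1/s$. The reverse Chernoff bound \cite{ky} states that
\[
\PP\big(Z\le(1-\theta)n/s\big)\ge e^{-9\theta^2n/s}\qquad\text{if }s\ge2,\ 0<\theta\le\tfrac12\text{ and }\theta^2n/s\ge3.
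\]
Apply it with $\theta=2\epsilon$. By \eqref{eq:dense}, $G$ enlarges the squared norm by a factor of at most $1+\epsilon$ with probability at least $\frac12$. Since $(1-2\epsilon)(1+\epsilon)<1-\epsilon$, the embedding fails with probability at least $\frac12e^{-36\epsilon^2n/s}=\exp(-\OO((\log N)^4))$.

Conversely, for any constant $K$, the choice $u=K(\log N)^4$ in Proposition~\ref{prop:hadamard} covers all $\eta\ge e^{-K(\log N)^4}$ without conditioning, at the price of a larger $c_2$.
\end{rem}

\section{Discussion}\label{sec:discussion}

The proof of norm preservation uses only that $W$ has entries $\pm1$ and orthogonal columns. The group structure enters through the algorithms and the lower bound. We do not know how to test the event $\mathcal R$ efficiently. One can avoid conditioning for every $\eta$ by taking $u=\log(1/\eta)$ in Proposition~\ref{prop:hadamard}, which replaces $(\log N)^4$ by $(\log N)^4+\log(1/\eta)$ in the condition on $n$.

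Our exponent $d(\delta)$ is explicit but large. The small values for particular $\delta$ in the supplementary Theorem~3.4 of \cite{bk} come from optimized matrix multiplication bounds, and we have not reproved them. Any such bound can be substituted for Proposition~\ref{prop:mult}; for instance, \cite{uznanski} gives $d(\delta)=\OO(1/\delta)$. The argument shares work between points in an essential way, so it leaves open whether a single point can be embedded equally fast when $\log p$ is far above $\sqrt N$.

\end{document}
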